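# Majority Votes of Markov Equivalent Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The join of Ali and Richardson (2002) summarizes Markov equivalent maximal ancestral graphs by keeping the arrowheads on which they are unanimous. They proved that the result is maximal under their j-separation criterion. We determine exactly how far unanimity can be relaxed. Keeping the arrowheads that have a strict majority gives a graph that may be cyclic, but is maximal and Markov equivalent to the inputs. No lower quota guarantees either property. More generally, a rule applied identically to each edge preserves Markov equivalence for all such inputs as soon as it does so on the three-vertex path.

We then give sharp lower bounds for weaker assumptions on the inputs. For maximal, Markov equivalent acyclic directed mixed graphs on $n\ge4$ vertices, the threshold for maximality rises from $1/2$ to $1-1/(2n-4)$, even if each input violates the ancestral condition on at most one edge. If $t$ of $m$ inputs are arbitrary and the rest are equivalent maximal ancestral graphs, some quota guarantees maximality exactly when $m>3t$. If instead each adjacency and arrowhead may be misreported by $t$ inputs, a vote recovers the equivalence class when $m>4t$, and no procedure can always do so otherwise.

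## 1 INTRODUCTION

Maximal ancestral graphs (MAGs) describe the conditional independence relations that remain when some variables of a directed acyclic graph (DAG) are hidden and others are selected on (Richardson and Spirtes, 2002). Many MAGs can describe the same relations. Analysts who agree on every independence statement may therefore draw different graphs. This paper asks how their graphs can be merged, one edge at a time, without changing the statements on which they agree.

As a small example, suppose that three analysts regard $x$ and $y$ as independent causes of each of three responses $a,b,c$. They order the responses as $(a,b,c)$, $(b,c,a)$ and $(c,a,b)$, and each draws arrows from earlier responses to later ones. No arrowhead between responses is unanimous. A majority vote produces the cycle $a\to b\to c\to a$, which none of the analysts would accept as a DAG. Nevertheless, the voted graph encodes exactly the relation they share, $x\perp\!\!\!\perp y$. We show that this happens in every Markov equivalence class of MAGs.

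Ali and Richardson (2002) introduced the unanimous rule, which they called the *join*. They defined j-separation for the resulting graphs and proved that a join of Markov equivalent MAGs is maximal. The join of a whole class was later shown to be Markov equivalent to its members (Ali and Richardson, 2004; see Ali et al., 2005). Subsequent work identified the marks shared by a class (Ali et al., 2005; Zhang, 2008) and studied those shared by a subclass (Venkateswaran and Perković, 2024; Wang and Zhou, 2026). All of these representations keep an arrowhead only if every graph represented has it. The proof of Ali and Richardson relies on this, since it transfers a collider path of the join to the inputs. A collider path of a majority graph need not be a collider path in any input.

Edge-wise voting is also used to combine bootstrap estimates, where it is known to create cycles (Debeire et al., 2024). Wu et al. (2026) avoid cycles on $n$ vertices by raising the threshold to $1-1/n$. Bradley et al. (2014) and Endriss and Grandi (2017) prove impossibility theorems for aggregating graphs. We know of no earlier result determining which votes preserve an independence model shared by the inputs. The answer is that two arrowheads at a time are all that matter for ancestral inputs, whereas $2n-4$ matter once a single edge may violate the ancestral condition.

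Section 2 fixes the terminology. Section 3 gives conditions under which a graph, possibly cyclic, is Markov equivalent to a family of MAGs. Section 4 derives the voting theorems and the examples that make them sharp, and Section 5 lists some remaining questions.

## 2 BASIC DEFINITIONS

### 2.1 EDGES, WALKS AND PATHS

Graphs are finite and have at most one edge between two vertices. An edge is undirected ($-$), directed ($\to$) or bi-directed ($\leftrightarrow$), and each of its two *ends* is an arrowhead or a tail. We write $a\,?\!\!\to b$ for an edge with an arrowhead at $b$. Parents, children and ancestors refer to directed edges, and each vertex is its own ancestor.

A walk may repeat vertices, and a path may not. The section of a path $\pi$ from $a$ to $b$ is $\pi[a,b]$. An interior occurrence of a vertex on a walk is

- a *collider* if two arrowheads of the walk meet there;
- a *stop* if an arrowhead meets an undirected edge of the walk there;
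- a *non-collider* otherwise.

Thus, if a non-collider has an arrowhead on one side, the edge on its other side is directed out of it.

A *collider path* is a path whose interior vertices are all colliders. A single edge qualifies. A path $\langle a,b,c\rangle$ is *unshielded* if $a$ and $c$ are not adjacent. It is a *flag* if, in addition, $b$ is a stop.

### 2.2 SEPARATION AND ANCESTRAL GRAPHS

**Definition 2.1** (Ali and Richardson, 2002) *A path between $x,y\notin Z$ is j-connecting given $Z$ if it has no stops, its non-colliders lie outside $Z$, and its colliders are ancestors of vertices in $Z$.*

We say that $x$ and $y$ are *connected* given $Z$ if such a path exists, and *separated* otherwise. Graphs with the same separations are *Markov equivalent*. A graph is *maximal* if each non-adjacent pair is separated by some set. Markov equivalent maximal graphs have the same adjacencies.

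Call a graph *stop-free* if no vertex has both an arrowhead and an undirected edge. In a stop-free graph, Definition 2.1 is the usual m-connection.

**Definition 2.2** *A graph is ancestral if it is stop-free, has no directed cycle, and has no bi-directed edge between a vertex and one of its ancestors.*

A walk between vertices outside $Z$ is *open* given $Z$ if it has no stops, its colliders lie in $Z$, and its non-colliders lie outside $Z$. The next fact is standard.

**Lemma 2.1** *In any graph, vertices connected given $Z$ are joined by an open walk. In a stop-free graph the converse holds for distinct vertices.*

**Proof:** At each collider outside $Z$ on a connecting path, insert a shortest directed path to $Z$ followed by its reverse. This gives an open walk.

For the converse, delete loops from an open walk one at a time. We check that non-colliders remain outside $Z$ and colliders remain ancestors of $Z$. Suppose two interior occurrences of $v$ are merged. If the new occurrence is a non-collider, so was one of the old ones. If it is a collider and neither old one was, then the first and last edges of the loop were directed out of $v$. In that case $v$ is an ancestor of the first collider on the loop. ∎

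### 2.3 CHARACTERIZATION OF MARKOV EQUIVALENCE

A collider path is *minimal* if no proper subsequence with the same endpoints is a collider path.

**Theorem 2.1** (Zhao et al., 2005) *Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same minimal collider paths.*

In particular, equivalent MAGs have the same unshielded colliders. We mostly use the following consequence. A collider path in one MAG has a subsequence, with the same endpoints, that is a collider path in every equivalent MAG.

### 2.4 VOTED GRAPHS

We regard the indices of the input graphs $G_1,\dots,G_m$ as voters.

**Definition 2.3** *A voting rule is a family of subsets of $\{1,\dots,m\}$, called winning coalitions, that is closed under supersets, contains the full set, and omits the empty set. For inputs with the same adjacencies, the voted graph has those adjacencies. It has an arrowhead at an end exactly when the voters with an arrowhead there form a winning coalition.*

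Under *quota* $q$, where $1\le q\le m$, the winning coalitions are those with at least $q$ members. The join is quota $m$, and the *majority vote* is quota $\lfloor m/2\rfloor+1$.

A more general rule may look at both ends of an edge together.

**Definition 2.4** *Let $\Sigma\subseteq\{-,\to,\leftarrow,\leftrightarrow\}$ be closed under reversal. An edge rule is a map $f:\Sigma^m\to\{-,\to,\leftarrow,\leftrightarrow\}$ that commutes with reversal. It is applied edge by edge to inputs that have the same adjacencies and whose edge types lie in $\Sigma$.*

## 3 CHARACTERIZING THE VOTED GRAPH

Unless stated otherwise, in this section $G_1,\dots,G_m$ are Markov equivalent MAGs and $H$ is any graph with the same adjacencies. A feature is *common* if every $G_i$ has it.

**Definition 3.1** *Two ends are opposed if, in every $G_i$, an arrowhead at either of them implies that the other is the tail of a directed edge.*

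The two ends at a common non-collider are opposed, but opposed ends can also lie at different vertices. We allow the ends to coincide, so a common tail is opposed to itself. We consider two conditions.

**(U)** $H$ contains every common arrowhead. Equivalently, each tail of $H$ is a tail in some $G_i$.

**(O)** $H$ does not have arrowheads at both ends of an opposed pair.

Together they imply that $H$ contains every common directed edge.

### 3.1 INFERRING COLLIDER PATHS

Call a vertex set $S$ *linked* in a graph if every two of its vertices are joined by a collider path inside $S$. By Theorem 2.1, all the $G_i$ have the same linked sets. The next lemma is the reason that pairs of arrowheads suffice.

**Lemma 3.1** *Let $G$ be ancestral, let $S$ be non-empty, and let $u,v$ be distinct vertices outside $S$. Suppose that $S$, $S\cup\{u\}$ and $S\cup\{v\}$ are linked, but $S\cup\{u,v\}$ is not. If $u\,?\!\!\to z$ for some $z\in S$, then every edge between $S$ and $v$ is directed from $S$ to $v$.*

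**Proof:** The hypotheses imply that no collider path inside $S\cup\{u,v\}$ joins $u$ and $v$.

Call $s\in S$ a *sink* if it has no child in $S$ and some edge of $G$ has an arrowhead at $s$. A sink has no undirected edge, so all its edges inside $S$ have arrowheads at it. Following directed edges inside $S$ from $z$ leads to a sink $s_0$. Let $D$ consist of $s_0$ and the vertices joined to it by bi-directed paths inside $S$. A collider path inside $S$ between two sinks is bi-directed, so $D$ contains every sink.

Suppose $r\in S$ is not a sink. A collider path inside $S$ from $r$ to $s_0$ begins with $r\to r'$ or $r\leftrightarrow r'$. In both cases $r$ has a child in $S$, in the second because it has an arrowhead and is not a sink. By acyclicity, every vertex of $S$ is an ancestor of a sink.

If $u\,?\!\!\to d$ and $v\,?\!\!\to d'$ with $d,d'\in D$, then a collider path through $D$ joins $u$ and $v$. Hence some $w\in\{u,v\}$ has no edge $w\,?\!\!\to d$ with $d\in D$.

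Let $s$ be any sink, and take a collider path from $w$ to $s$ inside $S\cup\{w\}$. If it had an interior vertex, it would have the form $w\,?\!\!\to s_1\leftrightarrow\cdots\leftrightarrow s$, with $s_1\in D$. So it is a single edge. This edge has no arrowhead at $s$ and is not undirected, so it is $s\to w$.

It follows that $w$ has a parent and that every vertex of $S$ is an ancestor of $w$. Since $G$ is ancestral, every edge between $S$ and $w$ is directed to $w$. The edge $u\,?\!\!\to z$ shows that $w\ne u$, so $w=v$. ∎

**Lemma 3.2** *If $H$ satisfies (O), then the vertex set of every collider path of $H$ is linked in the $G_i$.*

**Proof:** We use induction on the length of the path. A single vertex and a single edge are linked. Consider a collider path $\langle u,z_1,\dots,z_k,v\rangle$ of $H$, and put $S=\{z_1,\dots,z_k\}$. By induction, $S$, $S\cup\{u\}$ and $S\cup\{v\}$ are linked.

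Suppose $S\cup\{u,v\}$ is not. By Lemma 3.1, in every $G_i$ the edge $u\,?\!\!\to z_1$ implies $z_k\to v$. With $u$ and $v$ exchanged, $v\,?\!\!\to z_k$ implies $z_1\to u$. So the end at $z_1$ of the first edge is opposed to the end at $z_k$ of the last. Both are arrowheads in $H$, contrary to (O). ∎

### 3.2 INFERRING CONNECTING PATHS

Different parts of a connecting path in $H$ may come from different inputs. The next lemma joins them by working with the separations that the inputs share. We state it without the ancestral assumption, for use in Section 4.2.

**Lemma 3.3** *Let $G_1,\dots,G_m$ be Markov equivalent stop-free graphs with the same adjacencies as $H$. Suppose that (U) holds, and that the endpoints of each collider path of $H$ are joined in some $G_i$ by a collider path using only its vertices. Then vertices connected given $Z$ in $H$ are connected given $Z$ in the $G_i$.*

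**Proof:** For $u,v\notin Z$, write $u\sim v$ if $u=v$ or if $u$ and $v$ are connected given $Z$ in the $G_i$. This relation is symmetric and does not depend on $i$. For $u,v,w\notin Z$ it has two properties.

(a) *If $u\sim v$, and $H$ has a tail at $v$ on an edge to $w$, then $u\sim w$.*

(b) *If $u\sim v\sim w$, and $H$ has a tail at $v$ on an edge to some $z\in Z$, then $u\sim w$.*

Both are immediate if two of $u,v,w$ coincide. Otherwise, use (U) to choose a $G_i$ with the stated tail, and apply Lemma 2.1 in that graph. For (a), extend an open walk from $u$ to $v$ by the edge to $w$. For (b), concatenate two open walks at $v$. If this makes $v$ a collider, then $v\to z$ because $G_i$ is stop-free, and we insert $v\to z\leftarrow v$.

Now take an open walk from $x$ to $y$ in $H$, written from left to right. Cut it into *pieces* at the occurrences of vertices outside $Z$. The interior vertices of a piece are colliders in $Z$. If its endpoints differ, deleting loops leaves a collider path with interior in $Z$. By hypothesis, the endpoints of every piece are therefore related by $\sim$.

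Call a cut point a *hinge* if it is an end of the walk, or if it has a tail on an edge of the walk leading to a vertex of $Z$. By (b), it suffices to show that consecutive hinges are related.

A cut point that is not a hinge has an arrowhead on any adjoining piece with interior vertices. It is also a non-collider. So if one adjoining piece has an arrowhead at it, the other piece is a single edge directed away from it.

Among the pieces between two consecutive hinges, let $\sigma$ be the last one that is not a single edge with a tail at its left end. If there is none, let $\sigma$ be the first piece. If $\sigma$ is not first, it has an arrowhead at its left end. Repeated use of the preceding paragraph then shows that every piece between the left hinge and $\sigma$ is a single edge $\leftarrow$.

Thus each piece other than $\sigma$ between the two hinges is a single edge with a tail at the end nearer $\sigma$. Start from the related endpoints of $\sigma$ and apply (a) outwards, first to the right and then to the left. This relates the two hinges. ∎

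For the opposite implication we need one path that works in all the inputs. The following lemma adapts the minimal path arguments of Ali and Richardson (2002) and Ali et al. (2009). We prove the form that we need.

**Lemma 3.4** *If $x$ and $y$ are connected given $Z$ in the MAGs $G_i$, they are joined by a path $\pi$ such that:*

*(i) each interior vertex is a common collider, or a common non-collider outside $Z$;*

*(ii) if $\langle a,b,c\rangle$ is a section of $\pi$, $b$ is a non-collider, and $a$ is adjacent to $c$, then the two edges of this section have common arrowheads at $a$ and $c$;*

*(iii) each collider has a common directed path, possibly of length zero, to $Z\cup\{x,y\}$.*

**Proof:** Put $G=G_1$. The *depth* of $v$ is the least length of a path in $G$ from $v$ to $Z\cup\{x,y\}$ on which every edge has a tail at the end nearer $v$. Call a walk from $x$ to $y$ *admissible* if its vertices have finite depth and each occurrence of a vertex of $Z$ is a collider in $G$.

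A connecting path in $G$ is admissible. Indeed, its colliders are ancestors of $Z$, and from a non-collider one can follow tails along it until reaching a collider or an endpoint. Choose an admissible walk $\pi$ of least length and, subject to that, of least total depth. Deleting a loop preserves admissibility, so $\pi$ is a path.

(i) Suppose a section of $\pi$ with endpoints outside $Z$ is a collider path in some $G_i$. By Theorem 2.1 it has a subsequence that is a common collider path. Substituting this subsequence preserves admissibility, so it is the whole section.

The maximal collider sections of $\pi$ in $G$ have endpoints outside $Z$. Hence the colliders in $G$, which include all vertices of $Z$ on $\pi$, are common. The maximal collider sections in any other $G_i$ then also have endpoints outside $Z$, so its colliders are common too.

(ii) By symmetry it suffices to treat $c$. If $c\in Z$, it is a common collider. Suppose $c\notin Z$. Then $a\in Z$, since otherwise $b$ could be deleted. Thus $a$ is a common collider.

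Assume some $G_i$ has a tail at $c$ on the edge to $b$. In that graph $a-c$ is impossible, and $a\to c$ would give $a\to c\to b\,?\!\!\to a$. So $c\,?\!\!\to a$. Let $s$ be the last vertex before $a$ on $\pi$ that lies outside $Z$. Then $\pi[s,a]$ followed by $c$ is a collider path in $G_i$. Theorem 2.1 gives a common collider path that can replace $\pi[s,c]$ and omits $b$. This contradicts the choice of $\pi$.

(iii) Let $c\notin Z$ be a collider. Since $c$ has an arrowhead, a path realizing its depth is directed. Let its first edge be $c\to d$, and suppose this edge is not common. As $c$ is a common collider, some $G_i$ then has $d\,?\!\!\to c$.

We construct a route in $G$ from $x$ to $d$ whose other vertices form an initial part of $\pi$ before $c$. Its interior vertices in $Z$ will be colliders, and it will end with an arrowhead if $d\in Z$.

If $d$ precedes $c$ on $\pi$, take $\pi[x,d]$. Otherwise let $q_0$ be the last vertex before $c$ that lies outside $Z$, and write $\pi[q_0,c]=\langle q_0,\dots,q_p\rangle$. Let $j$ be least such that $q_j,\dots,q_p$ are all parents of $d$ in $G$.

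- If $j=0$, follow $\pi[x,q_0]$ by $q_0\to d$.
- If $j>0$, then $\langle q_{j-1},\dots,q_p,d\rangle$ is a collider path in $G_i$. Its common subsequence from Theorem 2.1 has no interior vertex, because the last such vertex would be a parent of $d$ in $G$. So $q_{j-1}$ is adjacent to $d$. In $G$ we have $q_{j-1}\,?\!\!\to q_j\to d$, which forces $q_{j-1}\,?\!\!\to d$. By the choice of $j$, this edge is bi-directed. Append it to $\pi[x,q_{j-1}]$.

Construct a route from $y$ to $d$ in the same way, and concatenate the two at $d$. The result is admissible. It is either shorter than $\pi$, or is $\pi$ with $c$ replaced by the vertex $d$ of smaller depth. This contradiction shows that $c\to d$ is common.

Finally, consecutive triples on a shortest directed path in an ancestral graph are unshielded, so they are common non-colliders. Once its first edge is common, each later edge is therefore common as well. ∎

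**Theorem 3.1** *Let $G_1,\dots,G_m$ be Markov equivalent MAGs, and let $H$ have the same adjacencies and satisfy (U) and (O). Then every separation of the $G_i$ holds in $H$, so $H$ is maximal. If $H$ also has no flag, it is Markov equivalent to the $G_i$.*

**Proof:** The first assertion follows from Lemmas 3.2 and 3.3.

For the second, let $x,y$ be connected given $Z$ in the $G_i$, and take $\pi$ from Lemma 3.4. By (U) and (O), its colliders and their common directed paths are present in $H$. By (O), a common non-collider is not a collider in $H$. Nor is it a stop. For an unshielded triple this holds because $H$ has no flag. For any other triple, (ii) and (U) show that neither edge is undirected.

So $H$ has a path from $x$ to $y$ without stops, whose non-colliders lie outside $Z$ and whose colliders are ancestors of $Z\cup\{x,y\}$. Choose such a path $\rho$ with the fewest colliders.

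Suppose a collider $c$ on $\rho$ is not an ancestor of $Z$. Without loss of generality it has a directed path to $x$, and this path avoids $Z$. Let $w$ be its last vertex on $\rho[c,y]$. Then $x\leftarrow\cdots\leftarrow w$ followed by $\rho[w,y]$ is a path of the same kind with fewer colliders, a contradiction. Hence $\rho$ is j-connecting given $Z$. ∎

A *closure* of $H$ is obtained by repeatedly changing a flag $a\,?\!\!\to b-c$ into $a\,?\!\!\to b\to c$ until no flag remains. This is the first orientation rule of Meek (1995), applied to mixed graphs.

**Corollary 3.1** *Suppose $H$ satisfies (U), and each of its arrowheads occurs in more than half of the $G_i$. Then $H$ is maximal, and every closure of $H$ is Markov equivalent to the $G_i$.*

**Proof:** Any two arrowheads of $H$ occur together in some $G_i$, which gives (O). By Theorem 3.1, it remains to show that a closure step preserves the hypotheses. Adding an arrowhead preserves (U). By (U), a flag $a\,?\!\!\to b-c$ is a non-collider in some $G_i$, and hence in all of them. Each input with $a\,?\!\!\to b$ therefore has $b\to c$, so the new arrowhead also has a majority. ∎

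## 4 MAXIMALITY OF VOTED GRAPHS

### 4.1 MARKOV EQUIVALENT ANCESTRAL INPUTS

Call an edge rule *safe* if, whenever its inputs are Markov equivalent MAGs, its output is Markov equivalent to them.

**Theorem 4.1** *An edge rule is safe if and only if it is safe for inputs whose adjacencies form a path on three vertices.*

**Proof:** On a path $\langle a,b,c\rangle$, the three cases of collider, non-collider and stop at $b$ give three different independence models. So a rule $f$ is safe on this path exactly when it sends common colliders to colliders and common non-colliders to non-colliders. Assume this, and let $H$ be the output of $f$ on any equivalent MAGs $G_i$.

Given two ends, form a graph $P_i$ on $\langle a,b,c\rangle$ by copying their edges from $G_i$ and placing both chosen ends at $b$.

If we use a common arrowhead twice, every $P_i$ is a MAG with a collider at $b$. So $f$ keeps that arrowhead, which proves (U).

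If we use two opposed ends, every $P_i$ is a MAG with a non-collider at $b$. So the output has a non-collider at $b$, which proves (O).

Finally, each unshielded triple is a common collider or a common non-collider, so $H$ has no flag. Theorem 3.1 now applies. ∎

**Corollary 4.1** *For MAGs without undirected edges, the plurality rule is safe. This rule gives each edge its most frequent type, and takes the join of the most frequent types in case of a tie.*

**Proof:** Common colliders are kept. Suppose $b$ is a common non-collider on $\langle a,b,c\rangle$ and the output has $a\,?\!\!\to b$. Then $a\leftarrow b$ is not a most frequent type, so fewer than half of the inputs have it. All the other inputs have $b\to c$, which therefore wins. The same holds with $a$ and $c$ exchanged, so $b$ remains a non-collider. ∎

Our first lower bounds use the following graphs. Start with $a\leftrightarrow b$ and the four edges $a\to x$, $a\to y$, $b\to x$, $b\to y$. For a list $X$ of these four edges, let $D(X)$ be the result of making them bi-directed. Every $D(X)$ is ancestral, since no directed path has two edges. The only non-adjacent pair is $\{x,y\}$, and its separating sets are as follows.

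| Graph | Sets separating $x$ and $y$ |
|---|---|
| $D(\emptyset)$, $D(ax)$, $D(by)$ | $\{a,b\}$ |
| $D(ax,by,ay)$ | $\{b\}$ |
| $D(ax,by,bx)$ | $\{a\}$ |
| $D(ax,by)$ | none |

In the last graph, one of $x\leftrightarrow a\to y$, $x\leftarrow b\leftrightarrow y$ and $x\leftrightarrow a\leftrightarrow b\leftrightarrow y$ connects given any set. The other graphs in the table are MAGs.

We can now say exactly which votes may replace the join.

**Theorem 4.2** *For a voting rule, the following are equivalent.*

*(i) Every two winning coalitions intersect.*

*(ii) The voted graph of Markov equivalent MAGs is always Markov equivalent to them.*

*(iii) The voted graph of Markov equivalent MAGs is always maximal.*

*In particular, quota $q$ has these properties if and only if $q>m/2$.*

**Proof:** Assume (i), and consider the three-vertex path. Common colliders are kept. Suppose $b$ is a common non-collider and a winning coalition $W$ has $a\,?\!\!\to b$. Every voter in $W$ has $b\to c$, so the arrowhead at $c$ wins. The supporters of an arrowhead at $b$ on that edge are disjoint from $W$, so that arrowhead loses. By symmetry in $a$ and $c$, the output has a non-collider at $b$. Theorem 4.1 gives (ii).

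Statement (ii) implies (iii), because the output has the adjacencies and separations of a maximal graph.

If $W$ and $W'$ are disjoint winning coalitions, give their members $D(ax)$ and $D(by)$ respectively. Give all other voters $D(\emptyset)$. These MAGs are equivalent, but the voted graph is $D(ax,by)$. So (iii) implies (i). ∎

When $m$ is odd and the inputs have no undirected edges, the majority graph has none either. The theorem is then a statement about ordinary m-separation.

### 4.2 NON-ANCESTRAL INPUTS

Theorem 4.2 fails badly if each input may violate the ancestral condition on one edge. The assignment of voters in the next proof is the device used by Nakamura (1979) to produce cyclic preferences.

**Theorem 4.3** *Let $n\ge4$. For a voting rule, the following are equivalent.*

*(i) Any $2n-4$ winning coalitions, not necessarily distinct, have a voter in common.*

*(ii) The voted graph is maximal whenever the inputs are maximal, Markov equivalent graphs on $n$ vertices without undirected edges.*

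*(iii) The conclusion of (ii) holds when, in addition, each input is acyclic and has at most one bi-directed edge between a vertex and one of its ancestors.*

*Quota $q$ has these properties if and only if $q/m>1-1/(2n-4)$.*

**Proof:** A collider path has at most $2n-4$ arrowheads at its interior vertices. Under (i), every collider path of the voted graph is therefore a collider path in some input. Lemma 3.3 gives (ii), and (ii) implies (iii).

Now suppose (i) fails. Put $k=n-2$, and take vertices $x=z_0,z_1,\dots,z_k,z_{k+1}=y$. Begin with the *spine*
$$x\leftrightarrow z_1\leftrightarrow\cdots\leftrightarrow z_k\leftrightarrow y,$$
together with $z_r\to x$ for $2\le r\le k$ and $z_r\to y$ for $1\le r\le k-1$. For each $1\le i\le k$, form two graphs.

- In $R_i$, change $z_i\leftrightarrow z_{i+1}$ to $z_i\to z_{i+1}$, and add $z_r\to z_s$ for all $r,s\in\{1,\dots,k\}$ with $s\ge r+2$.
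- In $L_i$, change $z_{i-1}\leftrightarrow z_i$ to $z_{i-1}\leftarrow z_i$, and add $z_r\leftarrow z_s$ for the same pairs.

In $R_i$, the vertices $x,y$ have no children, and directed edges among $z_1,\dots,z_k$ increase the index. So $R_i$ is acyclic, and no bi-directed edge among these vertices joins a vertex to an ancestor. If $z_k\leftrightarrow y$ is present, the only child of $z_k$ is $x$. Hence only $x\leftrightarrow z_1$ can violate the ancestral condition. The graphs $L_i$ are mirror images of the graphs $R_i$.

In all $2k$ graphs the only non-adjacent pair is $\{x,y\}$. If $z_r\notin Z$ for some $1\le r\le k$, then $\langle x,z_r,y\rangle$ connects given $Z$. Given $\{z_1,\dots,z_k\}$, a connecting path must be a collider path. As $x$ and $y$ have no tails, it must be entirely bi-directed. No such path exists, since the spine has been broken. The $2k$ graphs are thus maximal and Markov equivalent.

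The spine has $2k$ arrowheads $e_1,\dots,e_{2k}$ at interior vertices. For each $j$, one of our graphs lacks $e_j$ and has all the others. Take winning coalitions $W_1,\dots,W_{2k}$ with empty intersection. For each voter, choose a $W_j$ that omits the voter, and assign the graph lacking $e_j$.

Every member of $W_j$ now supports $e_j$, so the voted graph contains the whole spine. It also contains the common directed edges into $x$ and $y$. The spine connects $x$ and $y$ given $\{z_1,\dots,z_k\}$, and some $\langle x,z_r,y\rangle$ connects them given any smaller set. So (iii) fails.

For a quota, (i) says that $2n-4$ sets of size $m-q$ cannot cover the voters. This is the inequality $(2n-4)(m-q)<m$. ∎

With at most $2n-4$ voters, then, the join is the only quota that guarantees maximality for such inputs.

### 4.3 INPUTS OUTSIDE THE EQUIVALENCE CLASS

Theorem 4.1 might suggest that the inputs need only agree on adjacencies and unshielded colliders. This is false even for the join.

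**Example 4.1** Let $H$ have the edges
$$x\leftrightarrow z_1\leftrightarrow z_2\leftrightarrow z_3\leftrightarrow z_4\leftrightarrow y,\qquad z_1,z_2,z_3\to y,\qquad z_4\to x.$$
For $i=2,3$, form $G_i$ by changing $z_i\to y$ to $z_i\leftrightarrow y$. All three graphs are ancestral, and $H$ is the join of $G_2$ and $G_3$. They have the same unshielded colliders, because $z_{i-1}$ and $z_{i+1}$ are adjacent to $y$.

An ancestral graph is non-maximal exactly when two non-adjacent vertices are joined by an *inducing path*, a collider path whose interior vertices are each an ancestor of an endpoint (Richardson and Spirtes, 2002). The bi-directed path in $H$ is inducing. In $G_i$, each endpoint of such a path would have a parent, because the vertex next to one endpoint must be an ancestor of the other. So the endpoints would be $x$ and $y$. But every collider path between them passes through $z_i$, which has no children. Thus $G_2$ and $G_3$ are MAGs whose join is not maximal.

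A quota below unanimity does tolerate some inputs from outside the class. To allow their adjacencies to differ, we extend the quota rule by keeping an adjacency when at least $q$ inputs have it. The counting in the next two theorems parallels that for the Byzantine quorum systems of Malkhi and Reiter (1998).

**Theorem 4.4** *Let $0\le t<m$. Suppose that $m-t$ inputs are Markov equivalent MAGs and the others are arbitrary graphs on the same vertices. If*
$$\frac{m+t}{2}<q\le m-t,$$
*then the graph voted with quota $q$ is maximal, and each of its closures is Markov equivalent to those MAGs. For every other quota, maximality can fail, even when all inputs are four-vertex MAGs with the same adjacencies. Hence a quota guaranteeing maximality exists if and only if $m>3t$.*

**Proof:** The inequalities imply $t<q\le m-t$. The voted graph therefore has the adjacencies of the $m-t$ equivalent MAGs and all their common arrowheads. Each of its arrowheads occurs in at least $q-t>(m-t)/2$ of them. Apply Corollary 3.1.

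Suppose instead that $2q\le m+t$, so that $q<m$. Choose sets $W,W'$ of $q$ voters with $|W\cap W'|=\max(0,2q-m)$. This number is at most $t$ and less than $q$. Assign $D(ax)$ to $W\setminus W'$, $D(by)$ to $W'\setminus W$, $D(ax,by,ay)$ to $W\cap W'$, and $D(\emptyset)$ to the rest. The voted graph is $D(ax,by)$.

The remaining case is $2q>m+t$ and $q>m-t$. Then $t\ge1$, and $m-q+1$ is at most $t$ and less than $q$. Assign $D(ax,by,ay)$ to $q-1$ voters and $D(ax,by,bx)$ to the other $m-q+1$. The voted graph is again $D(ax,by)$. ∎

Errors may also be scattered, so that no reported graph belongs to the class. In this setting a vote tolerates as many errors as any procedure can.

**Theorem 4.5** *Let $G_1,\dots,G_m$ be Markov equivalent MAGs, and let $\hat G_1,\dots,\hat G_m$ be graphs on the same vertices. Suppose that, for each possible adjacency and each possible arrowhead, $\hat G_i$ and $G_i$ disagree about its presence for at most $t$ indices $i$.*

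*If $m>4t$, every closure of the graph voted from the $\hat G_i$ with quota $m-t$ is Markov equivalent to the $G_i$. If $m\le4t$, no procedure can always determine the equivalence class from the $\hat G_i$, even on three vertices.*

**Proof:** Let $m>4t$. True adjacencies and common arrowheads receive at least $m-t$ votes. False adjacencies receive at most $t<m-t$. An arrowhead that reaches the quota occurs in at least $m-2t>m/2$ of the $G_i$. Corollary 3.1 applies.

If $m\le4t$, divide the voters into four groups of size at most $t$. Consider the MAGs
$$A:\ a\leftrightarrow b\to c,\qquad B:\ a\leftarrow b\leftrightarrow c,\qquad C:\ a\leftrightarrow b\leftrightarrow c.$$
Here $A$ and $B$ are equivalent to each other but not to $C$. Let the groups report $A,B,C,C$. The true graphs could be $C,C,C,C$, or they could be $A,B,A,B$. In both cases each of the two arrowheads at $b$ is misreported by one group, and nothing else is misreported. ∎

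## 5 Conclusions and Future Work

For Markov equivalent MAGs, the unanimity in the join can be replaced by any voting rule whose winning coalitions intersect pairwise, and by no other. The voted graph then has the whole independence model of its inputs, although it need not be ancestral. This rests on Lemma 3.1, which shows that the first failure along a collider path is witnessed by two opposed arrowheads. Section 4 gives the exact thresholds when the inputs are not ancestral, when some are arbitrary, and when errors are scattered among them.

Several questions remain. Which graphs arise as majority votes within a given class? Can a member of the class nearest to a voted graph be found efficiently? Are there natural classes of mixed graphs whose threshold is a constant strictly between $1/2$ and $1$?

### References

Ali, R. A. and Richardson, T. S. (2002). Markov equivalence classes for maximal ancestral graphs. *Proc. UAI 18*. arXiv:1301.0550.

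Ali, R. A. and Richardson, T. S. (2004). Searching across Markov equivalence classes of maximal ancestral graphs. *Proc. American Statistical Association, Statistical Computing Section*, 2383–2391.

Ali, R. A., Richardson, T. S. and Spirtes, P. (2009). Markov equivalence for ancestral graphs. *Annals of Statistics* 37, 2808–2837.

Ali, R. A., Richardson, T. S., Spirtes, P. and Zhang, J. (2005). Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. *Proc. UAI 21*. arXiv:1207.1365.

Bradley, R., Dietrich, F. and List, C. (2014). Aggregating causal judgments. *Philosophy of Science* 81, 491–515.

Debeire, K., Gerhardus, A., Runge, J. and Eyring, V. (2024). Bootstrap aggregation and confidence measures to improve time series causal discovery. *Proc. CLeaR*. arXiv:2306.08946.

Endriss, U. and Grandi, U. (2017). Graph aggregation. *Artificial Intelligence* 245, 86–114.

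Malkhi, D. and Reiter, M. (1998). Byzantine quorum systems. *Distributed Computing* 11, 203–213.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *Proc. UAI 11*.

Nakamura, K. (1979). The vetoers in a simple game with ordinal preferences. *International Journal of Game Theory* 8, 55–61.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30, 962–1030.

Venkateswaran, A. and Perković, E. (2024). Towards complete causal explanation with expert knowledge. arXiv:2407.07338.

Wang, T.-Z. and Zhou, Z.-H. (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476.

Wu, Y., Wang, Y., Li, C. and Ye, C. (2026). Stable causal discovery via directed acyclic graph aggregation. arXiv:2605.18633.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 1873–1896.

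Zhao, H., Zheng, Z. and Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. *Science in China Series A* 48, 548–562.
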